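\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fb}{\bar F^{-1}}
\newcommand{\Fh}{\widehat F^{-1}}
\newcommand{\gh}{\widehat{\nabla\eta}}
\newcommand{\tb}{\bar\theta}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Reusing Historical Trajectories in Natural Policy Gradient:\\ A Short Proof of Convergence and Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural policy gradient can reuse the samples of its last $K$ iterations through importance sampling, at the price of a biased gradient estimator. Lin, Wang and Zhou showed that the iterates still follow a projected ordinary differential equation, and that the normalized errors converge to a stationary Ornstein--Uhlenbeck process whose covariance depends explicitly on $K$. Their proofs rest on a fixed-state Markov chain and on general theorems for stochastic approximation with state-dependent noise. We derive both results from one identity, obtained by charging the noise of each batch to the iteration that drew it. No theorem on stochastic approximation is used, and the only substantial outside tool is the martingale functional central limit theorem. The rate theorem tacitly requires the limit point to be interior; we state this condition and show that it cannot be dropped.
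\end{abstract}

\section{Introduction}\label{sec:intro}

Policy gradient methods (\cite{sutton}) improve a parameterized policy using samples collected from the environment, and natural policy gradient (\cite{amari,kakade}) preconditions each step by an inverse Fisher information matrix (FIM). When samples are expensive, one would like to use each of them several times, correcting for the change of policy by a likelihood ratio (e.g. \cite{metelli}). The current policy was itself computed from the old samples, however, so the corrected estimator is biased (see \cite{eckman,liu}).

Liu and Zhou \cite{liu} showed that this bias does not affect the limit of stochastic gradient descent, and Lin and Zhou \cite{linzhou} carried the analysis over to natural policy gradient. The closest work to ours is that of Lin, Wang and Zhou \cite{lwz}, who study natural policy gradient with reuse (RNPG). Their Theorem~1 identifies the limiting ordinary differential equation (ODE), and their Theorem~2 describes the normalized error by a stochastic differential equation (SDE). Later papers give finite-time guarantees (\cite{montenegro25,zheng}) or policy improvement bounds (\cite{montenegro26}) for other reuse schemes. We know of no other proof of the SDE limit.

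The proofs in \cite{lwz} regard the stored samples as a Markov chain, freeze its parameter, and build perturbations from conditional expectations along the frozen chain. Eight lemmas then feed into Theorems~6.6.1 and~10.8.1 of Kushner and Yin \cite{ky}, which supply the limit arguments, and the covariance is assembled from five terms. In this paper we observe that the reuse estimator is, up to a small pathwise error, a moving average of ordinary on-policy estimators. Regrouping this average by batch leaves a martingale difference and a telescoping term. Both limits can then be taken directly.

The individual devices are classical. Splitting noise into a martingale and a telescoping part goes back to Gordin \cite{gordin}; see \cite{ps} for moving averages. Absorbing the telescoping part into the iterate is the perturbed-state idea of \cite{ky}, which \cite{lwz} also uses. We describe the projected ODE by an integral inequality, as in the theory of monotone operators (\cite{brezis}), and the invariance of the accumulation set is as in \cite{benaim}. Comparing the normalized error with a linear recursion is standard (e.g. \cite{pelletier,fort}).

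The paper makes three contributions.
\begin{enumerate}
\item We give one explicit decomposition of the RNPG step that serves both theorems. It needs no auxiliary Markov chain, and its two martingale terms correspond to the two terms of the limiting covariance.
\item We prove both theorems of \cite{lwz} from this decomposition, including the limit arguments that are delegated there to \cite{ky}. The proofs cover general state and action spaces, every compact convex parameter set, and all the step sizes allowed in \cite{lwz}. One application of the martingale central limit theorem gives tightness, the SDE and stationarity together.
\item We obtain at no extra cost that both theorems hold when the likelihood ratio is replaced by the policy ratio, or omitted.
\end{enumerate}

Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:convergence} derives the decomposition and the ODE limit, Section~\ref{sec:rate} derives the SDE limit, and Section~\ref{sec:conclusion} concludes. The appendices contain the supporting estimates and a boundary example.

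\section{Problem Formulation and Algorithm}\label{sec:algorithm}

We keep the setting and most of the notation of \cite{lwz}. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ is a deterministic constant that may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and hold with probability one (w.p.1), with constants that may depend on the sample path.

\subsection{Preliminaries: Markov Decision Process}

A Markov decision process (MDP) is given by a state space $\mathcal S$, an action space $\mathcal A$, a transition law $\mathcal P$, a reward $\mathcal R$, a discount factor $\gamma\in(0,1)$ and an initial law $\rho_0$. Policies $\pi_\theta(a|s)$ are indexed by $\theta\in\Theta\subset\mathbb R^d$. Probabilities are written as densities with respect to fixed reference measures, which are counting measures in the discrete case. Let $p_{t,\theta}(\xi)$ be the density of the state-action pair $\xi=(s,a)$ at time $t$ under $\pi_\theta$. The discounted occupancy density is
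\[
d_\theta(\xi)=(1-\gamma)\sum_{t\ge0}\gamma^tp_{t,\theta}(\xi),
\]
and $\E_\theta$ denotes expectation for $\xi\sim d_\theta$. The objective $\eta(\theta)$ is the expectation of $\sum_t\gamma^t\mathcal R(s_t,a_t)$ under $\pi_\theta$. The same expectation started from $s$, or from $(s,a)$, is $V_\theta(s)$, or $Q_\theta(s,a)$. Put
\[
G(\xi,\theta)=\frac{Q_\theta(s,a)-V_\theta(s)}{1-\gamma}\,\nabla\log\pi_\theta(a|s),\qquad
S(\xi,\theta)=\nabla\log\pi_\theta(a|s)\,\nabla\log\pi_\theta(a|s)^T .
\]
The policy gradient theorem (\cite{sutton}) states that $\nabla\eta(\theta)=\E_\theta G(\xi,\theta)$. We write $\Sigma_\eta(\theta)$ for the covariance matrix of $G(\xi,\theta)$ under $d_\theta$.

\subsection{Natural Policy Gradient with Reusing Historical Trajectories}

Fix a batch size $B$, a reuse size $K$ and a regularization constant $\epsilon>0$. For independent samples $\xi_1,\dots,\xi_B$ from $d_\theta$, let
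\[
\Fh(\theta)=\Big(\epsilon I_d+\frac1B\sum_{i=1}^BS(\xi_i,\theta)\Big)^{-1},\qquad
\Fb(\theta)=\E\big[\Fh(\theta)\big],\qquad h(\theta)=\Fb(\theta)\nabla\eta(\theta).
\]
Both matrices are symmetric and positive definite, with norm at most $1/\epsilon$.

Let $\F_n$ be generated by $\theta_0$ and all samples drawn before iteration $n$. Given $\F_n$, iteration $n$ draws independent samples $\xi_n^1,\dots,\xi_n^B$ from $d_{\theta_n}$, and a matrix $\Fh_n$ with the law of $\Fh(\theta)$ at $\theta=\theta_n$. As in both theorems of \cite{lwz}, samples are reused in the gradient only. With the window $J_n=\{n-K+1,\dots,n\}$ and the likelihood ratio $\omega(\xi,\theta'|\theta)=d_{\theta'}(\xi)/d_\theta(\xi)$, the RNPG update is
\begin{equation}\label{eq:update}
\begin{gathered}
\gh_n=\frac1{KB}\sum_{m\in J_n}\sum_{i=1}^B\omega(\xi_m^i,\theta_n|\theta_m)\,G(\xi_m^i,\theta_n),\\
v_n=\Fh_n\gh_n,\qquad \theta_{n+1}=\operatorname{Proj}_\Theta(\theta_n+\alpha_nv_n).
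\end{gathered}
\end{equation}
We use \eqref{eq:update} only for $n\ge K$, so the handling of the first, incomplete windows is immaterial. The on-policy estimator and its error are
\[
g_n=\frac1B\sum_{i=1}^BG(\xi_n^i,\theta_n),\qquad \zeta_n=g_n-\nabla\eta(\theta_n).
\]
For a sequence $\{x_n\}$ we write $\overline x_n=\frac1K\sum_{m\in J_n}x_m$ for its window average. The case $K=1$, where $\gh_n=g_n$, is vanilla natural policy gradient (VNPG).

\subsection{Summary of Main Theoretical Results}

The two results of \cite{lwz} have the following explanations, which our proofs make precise.
\begin{itemize}
\item[(1)] RNPG follows the projected ODE with drift $h$, whatever $K$ is (Theorem~\ref{thm:ODE}). Each batch is used $K$ times with weight close to $1/K$, so its total effect is that of one full use.
\item[(2)] The normalized error is driven by noise with covariance $\frac1B\Sigma_1+\frac1{KB}\Sigma_2$ (Theorem~\ref{thm:SDE}). The first term is the gradient noise, which does not depend on $K$ for the same reason. The second is the fresh noise in $\Fh_n$, which multiplies an average of $KB$ gradient samples.
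\end{itemize}

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Regularity Conditions for RNPG}

The labels below are those of \cite{lwz}. Its condition (A.1.4), a Lipschitz bound in total variation, is not needed.

\begin{assumption}\label{ass:1}~
\begin{itemize}
\item (A.1.1) The step sizes are deterministic and positive, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\item (A.1.2) $|\mathcal R|\le U_r$.
\item (A.1.3) Uniformly in $(s,a)$ and $\theta\in\Theta$, we have $\pi_\theta(a|s)\ge\epsilon_\pi>0$ and $\|\nabla\pi_\theta(a|s)\|\le U_\Theta$, and $\nabla\pi_\theta(a|s)$ is Lipschitz in $\theta$.
\item (A.1.5) $d_\theta(\xi)\ge\epsilon_d>0$ for all $\xi$ and $\theta$.
\item (A.1.6) $\Theta$ is nonempty, compact and convex.
\item (A.1.7) Given $\F_n$, the estimators $\Fh_n$ and $\gh_n$ are independent.
\end{itemize}
\end{assumption}

The bound $\epsilon_\pi$ is our reading of the uniform strict positivity that (A.1.3) of \cite{lwz} requires in words; the proofs there also use its consequence that $G$ is bounded. It follows from (A.1.5) when the states are discrete or have uniformly bounded occupancy densities. Of (A.1.5) we use only $d_\theta>0$. Since $\gh_n-g_n/K$ is $\F_n$-measurable, (A.1.7) says that $\Fh_n$ and $g_n$ are independent given $\F_n$.

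\subsection{Asymptotic Convergence by the ODE Method}

Let $t_n=\sum_{k<n}\alpha_k$. Set $N(t)=n$ for $t_n\le t<t_{n+1}$ and $N(t)=0$ for $t<0$, and put $\theta^n(t)=\theta_{N(t_n+t)}$. We write $\mathcal D^d[0,\infty)$ for the Skorokhod space of $\mathbb R^d$-valued paths. The normal cone to $\Theta$ at $x$ is $\mathcal C(x)=\{w:\langle w,y-x\rangle\le0\text{ for all }y\in\Theta\}$. A solution of
\begin{equation}\label{eq:ODE}
\dot\theta=\Fb(\theta)\nabla\eta(\theta)+z,\qquad z\in-\mathcal C(\theta),
\end{equation}
is a locally absolutely continuous path in $\Theta$ that satisfies \eqref{eq:ODE} at almost every time.\footnote{The term $z$ is then the smallest correction that keeps a solution $x$ in $\Theta$. Indeed, $s\mapsto\langle z(t),x(s)\rangle$ is minimal at $s=t$, so $z\perp\dot x$. If $h(x)+z'$ is any tangent direction, then $0\le\langle h(x)+z',z\rangle=\langle z',z\rangle-\|z\|^2$, so $\|z\|\le\|z'\|$.}
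The limit set of the ODE from $A\subset\Theta$ is
\[
\cL(A)=\bigcap_{T>0}\operatorname{cl}\{x(t):\ t\ge T,\ x\text{ solves \eqref{eq:ODE}},\ x(0)\in A\},
\]
and by \emph{the} limit set we mean $\cL(\Theta)$, the one over all initial conditions.

\begin{theorem}[{\cite[Theorem 1]{lwz}}]\label{thm:ODE}
Under Assumption~\ref{ass:1}, the following hold on almost every sample path.
\begin{itemize}
\item[(i)] Every subsequence of $\{\theta^n(\cdot)\}$ has a further subsequence that converges to a solution of \eqref{eq:ODE}, uniformly on bounded intervals and hence in $\mathcal D^d[0,\infty)$.
\item[(ii)] The set $L$ of accumulation points of $\{\theta_n\}$ satisfies $L=\cL(L)\subset\cL(\Theta)$. In particular, $\theta_n$ converges to the limit set of \eqref{eq:ODE}.
\end{itemize}
\end{theorem}

The plan is to replace $\gh_n$ by $\overline g_n$, to regroup this moving average, and to pass to the limit in the nonexpansiveness inequality of the projection. We start with two estimates, proved in Appendix~\ref{app:proofs}. The first concerns only the MDP.

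\begin{lemma}\label{lem:regular}
Let Assumption~\ref{ass:1} hold.
\begin{itemize}
\item[(i)] There are $\delta>0$ and a function $\Lambda\ge1$ with $\sup_\theta\E_\theta\Lambda(\xi,\theta)^4<\infty$ such that
\[
|\omega(\xi,\theta'|\theta)-1|\le\Lambda(\xi,\theta)\|\theta'-\theta\|\qquad\text{whenever }\|\theta'-\theta\|\le\delta .
\]
Moreover, one integrable function $d^*$ dominates all the densities $d_\theta$.
\item[(ii)] $G$ and $S$ are bounded and Lipschitz in $\theta$, uniformly in $\xi$. The functions $\nabla\eta$, $\Sigma_\eta$, $\Fb$, $h$ and the covariances of the entries of $\Fh(\theta)$ are Lipschitz on $\Theta$.
\end{itemize}
\end{lemma}

The second says that reuse is a moving average. Let $\beta_n=\sum_{|j-n|<K}\alpha_j$, so that $\sum_n\beta_n^2<\infty$.

\begin{lemma}\label{lem:average}
Under Assumption~\ref{ass:1}, there are random variables $\Lambda_n\ge1$ with $\sum_n\Lambda_n^4\beta_n^2<\infty$ w.p.1 such that
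\[
\gh_n=O(1)\qquad\text{and}\qquad\gh_n=\overline g_n+O(\Lambda_n\beta_n).
\]
\end{lemma}

If $\omega$ is bounded and Lipschitz, as in a finite MDP, Lemma~\ref{lem:average} is immediate with $\Lambda_n=1$: the directions $v_n$ are bounded, so the parameter moves by $O(\beta_n)$ within a window. The factor $\Lambda_n$ serves only to cover general state spaces.

We now come to the main step. Define the gradient noise $X_n$, the FIM noise $R_n$, and the total step size $\alpha_n^+$ that batch $n$ receives during its $K$ uses:
\[
X_n=\Fb(\theta_n)\zeta_n,\qquad R_n=\big(\Fh_n-\Fb(\theta_n)\big)\overline g_n,\qquad \alpha_n^+=\frac1K\sum_{j=n}^{n+K-1}\alpha_j .
\]
Put
\[
D_n=\frac{\alpha_n^+}{\alpha_n}X_n+R_n,\qquad\qquad u_n=\frac1K\sum_{(m,j):\ m<n\le j<m+K}\alpha_jX_m .
\]
Thus $u_n$ is the gradient noise that has been drawn before iteration $n$ but not yet applied.

\begin{lemma}\label{lem:decompose}
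Under Assumption~\ref{ass:1},
\begin{equation}\label{eq:decompose}
\alpha_nv_n=\alpha_nh(\theta_n)+\alpha_nD_n+u_n-u_{n+1}+O(\Lambda_n\beta_n^2).
\end{equation}
Here $D_n$ is $\F_{n+1}$-measurable, $\E[D_n|\F_n]=0$, and $\|\alpha_nD_n\|+\|u_n\|\le C\beta_n$.
\end{lemma}

\pf{Proof.}
By Lemma~\ref{lem:average}, $v_n=O(1)$, so $\theta_n-\theta_m=O(\beta_n)$ for $m\in J_n$. Since $\Fb$ and $h$ are Lipschitz,
\[
\Fb(\theta_n)g_m=\Fb(\theta_m)g_m+O(\beta_n)=h(\theta_n)+X_m+O(\beta_n).
\]
Averaging over $m\in J_n$ and using Lemma~\ref{lem:average} again,
\[
v_n=R_n+\Fb(\theta_n)\overline g_n+O(\Lambda_n\beta_n)=h(\theta_n)+R_n+\overline X_n+O(\Lambda_n\beta_n).
\]
In passing from $u_n$ to $u_{n+1}$, the sum gains the pairs with $m=n$ and loses those with $j=n$. Hence
\[
u_{n+1}-u_n=\alpha_n^+X_n-\alpha_n\overline X_n ,
\]
which gives \eqref{eq:decompose}. Finally, $X_n$ and $R_n$ are bounded, $\E[X_n|\F_n]=0$, and $\E[R_n|\F_n,g_n]=0$ by (A.1.7).
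\done

\pf{Proof of Theorem~\ref{thm:ODE}.}
The martingale $\sum_n\alpha_nD_n$ is bounded in $L^2$, so it converges w.p.1. Also $u_n\to0$ and $\sum_n\Lambda_n\beta_n^2<\infty$. By \eqref{eq:decompose}, on almost every path the tails
\[
q_n=\sum_{k\ge n}\alpha_k\big(v_k-h(\theta_k)\big)
\]
exist and tend to zero, and $M=\sup_n\|v_n\|$ is finite. Fix such a path.

(i) Since $\|\theta_{k+1}-\theta_k\|\le M\alpha_k$, the path $\theta^n(\cdot)$ is within $M\sup_{k\ge n}\alpha_k$ of its linear interpolation, which is $M$-Lipschitz and lies in $\Theta$. The Arzel\`a--Ascoli theorem gives a further subsequence with a Lipschitz limit $x(\cdot)$. For $y\in\Theta$, nonexpansiveness of the projection gives
\[
\|\theta_{k+1}-y\|^2-\|\theta_k-y\|^2\le2\alpha_k\langle h(\theta_k),\theta_k-y\rangle+2\langle q_k-q_{k+1},\theta_k-y\rangle+M^2\alpha_k^2 .
\]
Fix $0\le s<t$ and sum over $N(t_n+s)\le k<N(t_n+t)$. By summation by parts, the terms containing $q$ contribute at most $2(2\operatorname{diam}\Theta+Mt)\sup_{k\ge n}\|q_k\|$, which tends to zero. So does $\sum_{k\ge n}\alpha_k^2$. In the limit,
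\[
\|x(t)-y\|^2-\|x(s)-y\|^2\le2\int_s^t\langle h(x(r)),x(r)-y\rangle\,dr .
\]
Wherever $x$ is differentiable, it follows that $\langle h(x)-\dot x,y-x\rangle\le0$ for all $y\in\Theta$. This is \eqref{eq:ODE}.

(ii) Every limit in (i) takes its values in the closed set $L$. Let $p=\lim_j\theta_{n_j}\in L$ and $T\ge0$. Applying (i) along the indices $N(t_{n_j}-T)$ gives a solution $x$ in $L$ with $x(T)=p$. As $T$ is arbitrary, $L\subset\cL(L)$. The case $T=0$ gives a solution that starts at $p$ and stays in $L$. It is the only solution from $p$, by Gronwall's inequality, because the definition of $\mathcal C$ gives for any two solutions
\[
\tfrac{d}{dt}\|x-y\|^2\le2\langle h(x)-h(y),x-y\rangle\le C\|x-y\|^2 .
\]
Hence $\cL(L)\subset L$. Since $\Theta$ is compact, $\operatorname{dist}(\theta_n,L)\to0$.
\done

The subsequence in (i) depends on the sample path. It can be chosen measurably, so that its limit is a stochastic process. Indeed, by uniqueness $\theta^{n_j}(\cdot)$ converges whenever $\theta_{n_j}$ does, and we may let $n_j$ be the first index after $n_{j-1}$ at which $\theta_n$ is within $1/j$ of the lexicographically least point of $L$.

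\subsection{Approximation and Extension}

The likelihood ratio enters the analysis only through Lemma~\ref{lem:average}. That lemma holds with $\Lambda_n=1$ for any weights satisfying $|\omega-1|\le C\|\theta_n-\theta_m\|$, by the argument given after its statement. This proves the next result, whose first case is Corollary~2 of \cite{lwz}.

\begin{corollary}\label{cor:weights}
Lemma~\ref{lem:decompose} and Theorem~\ref{thm:ODE} remain true if the weight in \eqref{eq:update} is replaced by $\pi_{\theta_n}(a|s)/\pi_{\theta_m}(a|s)$, or by $1$.
\end{corollary}

Away from the boundary, the decomposition also shows that all accumulation points are stationary. This is not needed for either theorem; the proof is in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:stationary}
Under Assumption~\ref{ass:1}, $\nabla\eta(\theta_n)\to0$ on almost every path for which $L$ lies in the interior of $\Theta$.
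\end{corollary}

\section{Characterization of Asymptotic Convergence Rate}\label{sec:rate}

We turn to the fluctuations about a limit point. The continuity conditions (A.2.2) and (A.2.4) of \cite{lwz} are omitted, since Lemma~\ref{lem:regular} provides all the continuity we need.

\begin{assumption}\label{ass:2}~
\begin{itemize}
\item (A.2.1) $\theta_n\to\tb$ w.p.1, where $\tb$ is a deterministic interior point of $\Theta$.
\item (A.2.3) $h(\theta)=\cG(\theta-\tb)+o(\|\theta-\tb\|)$ as $\theta\to\tb$, where all eigenvalues of $\cG$ have negative real part.
\item (A.2.5) $\sqrt{\alpha_n/\alpha_{n+1}}=1+o(\alpha_n)$.
\end{itemize}
\end{assumption}

In \cite{lwz}, interiority appears in the discussion of (A.2.1) but not in its statement. It is implicit in an SDE with no reflection term. Appendix~\ref{app:boundary} shows that the theorem is false without it, and that the conclusion itself forces it whenever $\Sigma_\eta(\tb)$ is nonsingular.

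Let $E_n=(\theta_n-\tb)/\sqrt{\alpha_n}$ and $E_n(t)=E_{N(t_n+t)}$ for $t\ge0$. Define
\[
\Sigma_1=\Fb(\tb)\Sigma_\eta(\tb)\Fb(\tb),\qquad
\Sigma_2=\E\big[\Fh(\tb)\Sigma_\eta(\tb)\Fh(\tb)\big]-\Sigma_1,\qquad
\widehat\Sigma=\frac1B\Sigma_1+\frac1{KB}\Sigma_2 .
\]

\begin{theorem}[{\cite[Theorem 2]{lwz}}]\label{thm:SDE}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, $E_n(\cdot)$ converges weakly in $\mathcal D^d[0,\infty)$ to the stationary solution of
\begin{equation}\label{eq:SDE}
dE=\cG E\,dt+dW,
\end{equation}
where $W$ is a Wiener process with covariance matrix $\widehat\Sigma$. In particular $E_n\Rightarrow\mathcal N(0,\Sigma_\infty)$, where
\[
\operatorname{vec}(\Sigma_\infty)=-(\cG\oplus\cG)^{-1}\operatorname{vec}(\widehat\Sigma).
\]
\end{theorem}

Here $\cG\oplus\cG=\cG\otimes I_d+I_d\otimes\cG$, and $\operatorname{vec}$ stacks the columns of a matrix.

The proof compares $E_n$ with a linear recursion driven by $D_n$. Up to a deterministic matrix factor, the solution of that recursion is a single martingale. We let this martingale start in the remote past, so the initial value $E_n(0)$ needs no separate treatment. The covariance comes from the following lemma, proved in Appendix~\ref{app:proofs}.

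\begin{lemma}\label{lem:covariance}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, $\Xi_n:=\E[D_nD_n^T|\F_{n-K+1}]$ converges to $\widehat\Sigma$ in $L^1$.
\end{lemma}

We use the martingale functional central limit theorem in the following form (\cite[Chapter~7, Theorem~1.4(a)]{ek}).

\begin{quote}
Let $U_n$ be martingales with paths in $\mathcal D^d[0,\infty)$ and $U_n(0)=0$. Let $\Gamma$ be a continuous deterministic function with values in the symmetric matrices, with $\Gamma(0)=0$ and positive semidefinite increments. Suppose that for each $r>0$ we have $\E\sup_{s\le r}\|U_n(s)-U_n(s-)\|\to0$, and that the quadratic variation matrix $[U_n](r)$ tends to $\Gamma(r)$ in probability. Then $U_n$ converges weakly to the continuous centered Gaussian process with independent increments whose covariance at time $r$ is $\Gamma(r)$.
\end{quote}

\pf{Proof of Theorem~\ref{thm:SDE}.}
By (A.2.5), $\alpha_{n+1}/\alpha_n\to1$, so $\beta_n\le C\alpha_n$ and $\|D_n\|\le C$. Set $D_n=0$ for $n<K$. By (A.2.3) there is $\lambda>0$ with $\|e^{t\cG}\|\le Ce^{-2\lambda t}$ for $t\ge0$.

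\smallskip\noindent\emph{Step 1: the linear recursion.}
Let $Y_0=0$ and $Y_{n+1}=e^{\alpha_n\cG}Y_n+\sqrt{\alpha_n}D_n$. For $t\in\mathbb R$ define the martingale
\[
M_n(t)=\sum_{k<N(t_n+t)}\Phi_{nk}D_k,\qquad\Phi_{nk}=\sqrt{\alpha_k}\,e^{(t_n-t_{k+1})\cG}.
\]
Solving the recursion gives
\begin{equation}\label{eq:YM}
Y_j=e^{(t_j-t_n)\cG}M_n(t)\qquad\text{for }j=N(t_n+t).
\end{equation}
Fix $t$, and let $k$ range over $k<N(t_n+t)$. As $n\to\infty$,
\begin{equation}\label{eq:weights}
\max_k\|\Phi_{nk}\|\to0,\qquad\sum_k\|\Phi_{nk}\|^2=O(1),\qquad
\sum_k\Phi_{nk}\widehat\Sigma\Phi_{nk}^T\to P(t):=\int_{-\infty}^te^{-s\cG}\widehat\Sigma e^{-s\cG^T}ds .
\end{equation}
The first claim holds because $\alpha_k\to0$, while the exponentials are bounded and tend to zero for each fixed $k$. The other two concern Riemann sums with nodes $t_{k+1}-t_n$. They follow by dominated convergence, since $\|e^{-s\cG}\|\le C_te^{2\lambda s}$ for $s\le t$. Taking $t=0$ and using the orthogonality of martingale differences, we also get $\sup_n\E\|Y_n\|^2<\infty$.

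The quadratic variation of $M_n$ is
\[
[M_n](t)=\sum_k\Phi_{nk}\Big(\widehat\Sigma+(\Xi_k-\widehat\Sigma)+(D_kD_k^T-\Xi_k)\Big)\Phi_{nk}^T ,
\]
where $\Xi_k=0$ for $k<K$. The first part tends to $P(t)$. The second tends to zero in $L^1$, by Lemma~\ref{lem:covariance} and \eqref{eq:weights}. In the third, $D_kD_k^T-\Xi_k$ is bounded, $\F_{k+1}$-measurable and centered given $\F_{k-K+1}$. Terms at distance $K$ or more are therefore orthogonal, and the mean square of this part is at most $CK\sum_k\|\Phi_{nk}\|^4\to0$. Hence $[M_n](t)\to P(t)$ in probability. The jumps up to time $t$ are at most $C\max_k\|\Phi_{nk}\|\to0$.

Apply the central limit theorem to $U_n(r)=M_n(\log r)$, which vanishes near $r=0$, with $\Gamma(r)=P(\log r)$ and $\Gamma(0)=0$. It shows that $(M_n(t))_{t\ge0}$ converges weakly to $\int_{-\infty}^te^{-s\cG}dW(s)$, where $W$ is a two-sided Wiener process with covariance $\widehat\Sigma$. In \eqref{eq:YM}, $t_j-t_n\to t$ uniformly in $t\ge0$. Thus, in $\mathcal D^d[0,\infty)$,
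\begin{equation}\label{eq:OU}
Y_{N(t_n+\cdot)}\ \Rightarrow\ E(\cdot),\qquad E(t)=\int_{-\infty}^te^{(t-s)\cG}dW(s),
\end{equation}
and this is the stationary solution of \eqref{eq:SDE}.

\smallskip\noindent\emph{Step 2: comparison with the iterates.}
Since $\tb$ is interior and $\alpha_nv_n\to0$, the projection is eventually inactive w.p.1. Put
\[
Z_n=\frac{\theta_n+u_n-\tb}{\sqrt{\alpha_n}}=E_n+O(\sqrt{\alpha_n}).
\]
The remainder in \eqref{eq:decompose} is $o(\alpha_n^{3/2})$, because $\Lambda_n^4\beta_n^2\to0$. So \eqref{eq:decompose}, (A.2.3) and (A.2.5) give
\begin{align*}
Z_{n+1}&=\sqrt{\alpha_n/\alpha_{n+1}}\,\big(Z_n+\sqrt{\alpha_n}\,h(\theta_n)+\sqrt{\alpha_n}D_n+o(\alpha_n)\big)\\
&=e^{\alpha_n\cG}Z_n+\sqrt{\alpha_n}D_n+o(\alpha_n)(1+\|Z_n\|).
\end{align*}
The norm $\|x\|_*=\sup_{t\ge0}e^{2\lambda t}\|e^{t\cG}x\|$ satisfies $\|x\|\le\|x\|_*\le C\|x\|$ and $\|e^{t\cG}x\|_*\le e^{-2\lambda t}\|x\|_*$. Let $\Delta_n=\|Z_n-Y_n\|_*$, which is a bounded random variable for each $n$, and fix $\kappa>0$. Subtract the two recursions and use $\|Z_n\|\le\|Y_n\|+\Delta_n$. Then w.p.1, for all large $n$,
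\begin{equation}\label{eq:contract}
\Delta_{n+1}\le(1-\lambda\alpha_n)\Delta_n+\kappa\alpha_n(1+\|Y_n\|).
\end{equation}
Let $\Omega_m$ be the event that \eqref{eq:contract} holds for all $n\ge m$, so that $\mathbb P(\Omega_m)\to1$. For $n\ge m$, the numbers $b_n=\E[\Delta_n\mathbf 1_{\Omega_m}]$ satisfy $b_{n+1}\le(1-\lambda\alpha_n)b_n+C\kappa\alpha_n$, where $C=1+\sup_n\E\|Y_n\|$. As $\sum_n\alpha_n=\infty$, it follows that $\limsup_nb_n\le C\kappa/\lambda$. Summing \eqref{eq:contract} over a time interval of length $T$ then gives
\[
\limsup_{n\to\infty}\E\Big[\mathbf 1_{\Omega_m}\max_{n\le j\le N(t_n+T)}\Delta_j\Big]\le C\kappa\,(\lambda^{-1}+T).
\]
Apply Markov's inequality, let $m\to\infty$, and then let $\kappa\to0$. This shows that the maximum tends to zero in probability. Hence $E_n(\cdot)$ also has the limit \eqref{eq:OU}.

Evaluating at $t=0$ gives $E_n\Rightarrow\mathcal N(0,\Sigma_\infty)$ with $\Sigma_\infty=\int_0^\infty e^{s\cG}\widehat\Sigma e^{s\cG^T}ds$. Integrating the derivative of the integrand yields $\cG\Sigma_\infty+\Sigma_\infty\cG^T=-\widehat\Sigma$, that is, $(\cG\oplus\cG)\operatorname{vec}(\Sigma_\infty)=-\operatorname{vec}(\widehat\Sigma)$. The matrix $\cG\oplus\cG$ is invertible, because each of its eigenvalues is a sum of two eigenvalues of $\cG$.
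\done

Taking $K=1$ gives the covariance $\frac1B(\Sigma_1+\Sigma_2)$ of VNPG, which is Corollary~3 of \cite{lwz}. Since the weights again entered only through Lemma~\ref{lem:average}, we also have the following.

\begin{corollary}
Theorem~\ref{thm:SDE} holds, with the same covariance, for both choices of weights in Corollary~\ref{cor:weights}.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For a fixed reuse size, the RNPG gradient estimator is a moving average of on-policy estimators up to a negligible error. Regrouping the average by batch gives the identity \eqref{eq:decompose}. The ODE limit of \cite{lwz} then follows from martingale convergence, and the SDE limit from the martingale central limit theorem. The identity also locates the asymptotic gain from reuse: it lies entirely in the term $R_n$, where the FIM noise multiplies an averaged gradient.

\appendix

\section{Technical Proofs}\label{app:proofs}

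\subsection{Proof of Lemma~\ref{lem:regular}}

By (A.1.3), the score $\nabla\log\pi_\theta=\nabla\pi_\theta/\pi_\theta$ is Lipschitz in $\theta$ and bounded by $c=U_\Theta/\epsilon_\pi$. Choose $\delta\in(0,1]$ with $\gamma e^{4c\delta}<1$, and put $\ell_t=\delta^{-1}e^{c\delta(t+1)}$. Then $\ell_t\ge1$ and $\sum_t\gamma^t\ell_t^4<\infty$.

Let $r=\|\theta'-\theta\|\le\delta$. The density of a trajectory up to time $t$ depends on the parameter through at most $t+1$ policy factors. Changing $\theta$ to $\theta'$ therefore multiplies it by a number $\varrho$ with
\begin{equation}\label{eq:path}
|\varrho-1|\le e^{c(t+1)r}-1\le r\ell_t ,
\end{equation}
where the last step uses convexity of the exponential.

(i) Integrating out the earlier states and actions gives $|p_{t,\theta'}-p_{t,\theta}|\le r\ell_t\,p_{t,\theta}$.\footnote{If $\mathcal P$ has no density, $\varrho$ is the Radon--Nikodym derivative of the two trajectory laws. The inequality then holds off one null set for a countable dense set of parameters, and we use the versions of $p_{t,\theta}$ extended by continuity in $\theta$.}
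So the bound on $\omega$ holds with
\[
\Lambda(\xi,\theta)=\sum_t\frac{(1-\gamma)\gamma^tp_{t,\theta}(\xi)}{d_\theta(\xi)}\,\ell_t .
\]
This is a weighted average of the $\ell_t$, so Jensen's inequality gives $\E_\theta\Lambda^4\le(1-\gamma)\sum_t\gamma^t\ell_t^4$. For a finite $\delta$-net $\{\vartheta_j\}$ of $\Theta$, the function $d^*=\sum_j(1+\delta\Lambda(\cdot,\vartheta_j))\,d_{\vartheta_j}$ is integrable and dominates every $d_\theta$.

(ii) Since $\Theta$ is convex, it suffices to prove Lipschitz bounds for $r\le\delta$. The functions $V_\theta$ and $Q_\theta$ are bounded by $U_r/(1-\gamma)$, and by \eqref{eq:path} they change by at most $rU_r\sum_t\gamma^t\ell_t$. Hence $G$ and $S$ are bounded and Lipschitz. So is $\Fh(\theta)$ for fixed samples, because $\|A_1^{-1}-A_2^{-1}\|\le\epsilon^{-2}\|A_1-A_2\|$ when $A_1,A_2\succeq\epsilon I_d$. By (i), $\int|d_{\theta'}-d_\theta|\le Cr$, so the joint density of $B$ samples changes by at most $BCr$ in $L^1$. The first and second moments of $G(\xi,\theta)$ and $\Fh(\theta)$ are therefore Lipschitz in $\theta$, and the remaining claims follow.
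\done

\subsection{Proof of Lemma~\ref{lem:average}}

Let $\Lambda_n=\max\{\Lambda(\xi_m^i,\theta_m):m\in J_n,\ i\le B\}$. Given $\F_m$, the sample $\xi_m^i$ has density $d_{\theta_m}$, so $\E\Lambda_n^4\le C$. Hence $\sum_n\Lambda_n^4\beta_n^2<\infty$ w.p.1, and in particular $\Lambda_n\beta_n\to0$.

For $n\ge2K$ put $\mu_n=\max_{n-K\le j<n}\|\gh_j\|$. By \eqref{eq:update}, $\|\theta_n-\theta_m\|\le\beta_n\mu_n/\epsilon$ for $m\in J_n$. Comparing $\gh_n$ and $\overline g_n$ term by term with Lemma~\ref{lem:regular}, we get
\begin{equation}\label{eq:local}
\|\gh_n-\overline g_n\|\le C\Lambda_n\beta_n\mu_n\qquad\text{whenever }\beta_n\mu_n\le\epsilon\delta .
\end{equation}
It remains to show that $\mu_n=O(1)$. Each weight in \eqref{eq:update} is at most $d^*(\xi_m^i)/d_{\theta_m}(\xi_m^i)$, which has mean $\int d^*$. So $\E\mu_n\le C$, and $\liminf_n\mu_n<\infty$ w.p.1 by Fatou's lemma. Fix a path and a number $M$ larger than both $\liminf_n\mu_n$ and $1+\sup\|G\|$. For all large $n$, \eqref{eq:local} shows that $\mu_n\le M$ implies $\|\gh_n\|\le\sup\|G\|+1$, and so $\mu_{n+1}\le M$. Since $\mu_n\le M$ infinitely often, it holds for all large $n$.
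\done

\subsection{Proof of Corollary~\ref{cor:stationary}}

On these paths the projection is eventually inactive, so $\eta(\theta_{n+1})-\eta(\theta_n)=\langle\nabla\eta(\theta_n),\alpha_nv_n\rangle+O(\alpha_n^2)$. Substitute \eqref{eq:decompose} and sum over $n$. The series $\sum_n\alpha_n\langle\nabla\eta(\theta_n),D_n\rangle$ is an $L^2$-bounded martingale. The series $\sum_n\langle\nabla\eta(\theta_n),u_n-u_{n+1}\rangle$ converges by summation by parts, which leaves terms of size $O(\alpha_n\beta_{n+1})$. Since $\eta$ is bounded, we obtain $\sum_n\alpha_nf(\theta_n)<\infty$ for $f=\nabla\eta^T\Fb\nabla\eta\ge0$. Thus $\int_0^\infty f(\theta^n(t))\,dt\to0$. So $f$ vanishes along every limit in Theorem~\ref{thm:ODE}(i), and hence on $L$. As $\Fb$ is positive definite, $\nabla\eta=0$ on $L$.
\done

\subsection{Proof of Lemma~\ref{lem:covariance}}

For a deterministic matrix $A$, let
\[
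\Psi_\theta(A)=\E\big[(\Fh(\theta)-\Fb(\theta))\,A\,(\Fh(\theta)-\Fb(\theta))\big].
\]
This linear map is continuous in $\theta$ by Lemma~\ref{lem:regular}, and $\Psi_{\tb}(\Sigma_\eta(\tb))=\Sigma_2$. Given $\F_n$ and $g_n$, the vectors $X_n$ and $\overline g_n$ are known, and by (A.1.7) the matrix $\Fh_n$ keeps its law. The cross terms therefore vanish, and
\begin{align*}
\E[D_nD_n^T|\F_n,g_n]&=(\alpha_n^+/\alpha_n)^2X_nX_n^T+\Psi_{\theta_n}(\overline g_n\overline g_n^{\,T})\\
&=\Fb(\tb)\zeta_n\zeta_n^T\Fb(\tb)+\Psi_{\tb}(\overline\zeta_n\overline\zeta_n^{\,T})+o(1).
\end{align*}
Here we used $\alpha_n^+/\alpha_n\to1$, $\theta_n\to\tb$, and $\nabla\eta(\tb)=0$, which holds because $h(\tb)=0$ by (A.2.3). All terms are bounded, so the error also tends to zero in $L^1$.

The $\zeta_m$ are martingale differences with $\E[\zeta_m\zeta_m^T|\F_m]=\Sigma_\eta(\theta_m)/B$, and this tends to $\Sigma_\eta(\tb)/B$ in $L^1$. Those with $m\in J_n$ are orthogonal given $\F_{n-K+1}$. Hence, in $L^1$,
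\[
\E[\zeta_n\zeta_n^T|\F_{n-K+1}]\to\frac{\Sigma_\eta(\tb)}B,\qquad
\E[\overline\zeta_n\overline\zeta_n^{\,T}|\F_{n-K+1}]\to\frac{\Sigma_\eta(\tb)}{KB}.
\]
The tower property now gives $\Xi_n\to\frac1B\Sigma_1+\frac1{KB}\Sigma_2$.
\done

\section{Calculation for a Boundary Limit Point}\label{app:boundary}

If $\tb$ is on the boundary of $\Theta$, a supporting hyperplane confines every $E_n$ to one closed half-space. Then $E_n$ cannot have a nondegenerate normal limit. But $\Sigma_2=\Psi_{\tb}(\Sigma_\eta(\tb))\succeq0$, so $\widehat\Sigma$ and $\Sigma_\infty$ are positive definite whenever $\Sigma_\eta(\tb)$ is. In that case the conclusion of Theorem~\ref{thm:SDE} forces $\tb$ to be interior.

The other assumptions do not rule out such a boundary point. Take one state, actions $a\in\{-1,0,1\}$ with reward $a$, the set $\Theta=[0,\frac1{10}]$, and
\[
\pi_\theta(\pm1)=\tfrac13+\theta\mp\theta^2,\qquad\pi_\theta(0)=\tfrac13-2\theta .
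\]
Use $\alpha_n=(n+1)^{-3/4}$ and a separate batch for the FIM. Assumption~\ref{ass:1} and (A.2.5) hold, as do the omitted conditions (A.1.4), (A.2.2) and (A.2.4). Here $\eta(\theta)=-2\theta^2/(1-\gamma)$, so $h(\theta)=-4\theta\Fb(\theta)/(1-\gamma)$, and (A.2.3) holds at $\tb=0$. Every solution of \eqref{eq:ODE} satisfies $\frac d{dt}x^2\le2xh(x)\le-c'x^2$ for a constant $c'>0$. Thus $\cL(\Theta)=\{0\}$, and $\theta_n\to0$ w.p.1 by Theorem~\ref{thm:ODE}. Finally, $G(\xi,0)=3a/(1-\gamma)$, so $\Sigma_\eta(0)=6/(1-\gamma)^2>0$, while $E_n\ge0$ for all $n$.

\end{document}
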